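# An Elementary Consistency Proof for Multiple Change-points in Piecewise Locally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng et al. (2026) estimate jumps and kinks in a time-varying autoregression by a periodogram scan followed by minimum description length (MDL) selection. Their main theorem asserts consistency for the number and locations of the change-points and for the model orders. We show that this theorem is false as printed, so it cannot be proved at full strength. We then give one elementary proof of two corrected versions. The first keeps the assumptions and the criterion, and changes only the set over which the criterion is minimised. The second keeps the estimator, and covers series without kinks under a non-degeneracy condition. Both give the entire printed conclusion, with sharper rates and correct types. The proof rests on a bound for the mean of the maximised likelihood ratio and uses no earlier limit theory.

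## 1 Introduction

The MDL criterion was applied to the segmentation of autoregressions by Davis et al. (2006). Its consistency for piecewise stationary series was studied by Davis and Yau (2013) and Davis et al. (2016). Yau and Zhao (2016) reduced its cost by minimising only over candidates supplied by a scan. Ng et al. (2026) extended this scheme to time-varying autoregressive (tvAR) models, whose parameter curves may have jumps or kinks.

The consistency result of Ng et al. is their Theorem 4.2. The only argument for it that we know is theirs. It invokes the theorems of Davis and Yau (2013) and Yau and Zhao (2016), the limit theory of Dahlhaus (1997) and Dahlhaus et al. (2019), and, for the scan, the results of Preuss et al. (2015). Two difficulties are not covered by these results. A spurious jump candidate can delete the candidate for a true kink, and the penalty can be lowered by inserting a short segment. Each difficulty yields a counterexample.

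In this paper, we correct the statement and prove it directly. On a single event that controls the partial sums of lagged products, summation by parts shows that the log-likelihood is locally Lipschitz. A small net then shows that the maximised likelihood ratio of a model has mean at most a power of $\log T$ per segment. Markov's inequality, summed over models, completes the argument.

Several ingredients are borrowed. Summing likelihood ratios against code lengths is the method of Barron and Cover (1991), and local nets go back to Le Cam (1973). For changes in mean, Cho and Kirch (2022) analyse scanning and selection on a similar partial-sum event. The scale $T^{2/3}$ for a kink fitted without a continuity constraint appears in Yu et al. (2022). The stability argument in Lemma 5.1 is standard; see Moulines et al. (2005).

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 summarises what remains open. All proofs are in Section 5.

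## 2 Change-point Estimation for Piecewise tvAR Models

### 2.1 Problem Settings

Write $P=p_{\max}$, $Q=q_{\max}$ and $L=\log T$. Fix $0=r_0<\dots<r_{m_0+1}=1$ and put $\tau_k=\lfloor r_kT\rfloor$. Let $\theta_k=(\phi_{k1},\dots,\phi_{kP},\sigma_k)$ be vectors of polynomials of degree at most $Q$. With independent standard normal $\varepsilon_t$ and $Z_t=(X_{t-1},\dots,X_{t-P})'$, the series satisfies
$$X_t=\phi_t'Z_t+\sigma_t\varepsilon_t,\qquad g_t^0:=(\phi_t,\sigma_t)=\theta_k(t/T)\quad\text{for }\tau_{k-1}<t\le\tau_k .$$
As usual, $g^0_t=\theta_1(0)$ for $t\le0$. The stationary autoregression with parameter $\theta_k(u)$ has spectral density $f_k(u,\lambda)$.

The point $\tau_k$ is a *jump* if $\theta_k(r_k)\ne\theta_{k+1}(r_k)$. It is a *kink* if these values agree but the derivatives differ. A vector of polynomials has *orders* $(p,q)$ if its degree is at most $q$ and its autoregressive components beyond the $p$-th vanish. The true orders $(p_k^0,q_k^0)$ are the least positive orders of $\theta_k$.

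### 2.2 First Step: Scanning

For even radii $h$ and $\tilde h$, define
$$I_h(t,\lambda)=\frac1{2\pi h}\Big|\sum_{a=t-h+1}^tX_ae^{-ia\lambda}\Big|^2,\qquad D_h(t,w)=\frac1h\sum_{|l|\le w}\Big\{I_h\Big(t+h,\frac{2\pi l}h\Big)-I_h\Big(t,\frac{2\pi l}h\Big)\Big\},$$
$$D^{(1)}(t,w)=(T/\tilde h)\{D_{\tilde h}(t+\tilde h,w)-D_{\tilde h}(t-\tilde h,w)\}.$$
Put $\mathcal D(t)=\max_{0\le w\le h/2}|D_h(t,w)|$ on $[h,T-h]$ and $\mathcal D^{(1)}(t)=\max_{0\le w\le\tilde h/2}|D^{(1)}(t,w)|$ on $[2\tilde h,T-2\tilde h]$. Both are zero elsewhere.

Within these ranges, $\hat J$ consists of the points $j$ that maximise $\mathcal D$ on $(j-h,j+h]$, and $\tilde K$ of those that maximise $\mathcal D^{(1)}$ on $(j-2\tilde h,j+2\tilde h]$. Finally,
$$\hat K=\tilde K\setminus\bigcup_{j\in\hat J}(j-h,j+h].$$

### 2.3 Second Step: Model Selection

A *model* $M$ consists of points $0=t_0<\dots<t_{m+1}=T$, a label "jump" or "kink" for each point, and orders $1\le p_j\le P$, $1\le q_j\le Q$ for each segment $S_j=(t_{j-1},t_j]$. The points $0$ and $T$ count as jumps. Let $n_j=|S_j|$, and let $b_j$ be $1$ if $t_{j-1}$ is labelled a jump and $0$ otherwise.

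A *curve* of $M$ has the form $g_t=\vartheta_j(t/T)$ on $S_j$. Here $\vartheta_j$ has orders $(p_j,q_j)$, and $\vartheta_j(t_j/T)=\vartheta_{j+1}(t_j/T)$ whenever $t_j$ is labelled a kink.

We make the compact parameter space explicit by requiring each $\vartheta_j$ to be *admissible*: its coefficients are bounded by $A$, and its $\sigma$-component is at least $1/A$ on its segment. The constant $A$ is such that the true polynomials satisfy both bounds strictly.

For $g=(\phi,\sigma)$, let $\ell_t(g)=-\log(\sqrt{2\pi}\sigma)-(X_t-\phi'Z_t)^2/(2\sigma^2)$. The criterion of Ng et al. is
$$\mathrm{MDL}(M)=\mathrm{pen}(M)-\max_g{\sum_t}'\ell_t(g_t),$$
$$\mathrm{pen}(M)=\log m+\sum_j\log(p_jq_j)+\sum_jd_j\log n_j,\qquad d_j=1+\tfrac12(p_j+1)(q_j+b_j)\ge2,$$
with $\log0$ read as $0$. The maximum is over the curves of $M$. The primed sum omits the first $p_j$ times of each segment lying between two jumps. Replacing the unobserved $X_t$, $t\le0$, by zero changes the criterion by $O_p(1)$ uniformly, which affects none of the proofs.

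We consider two searches for a minimiser $\hat M$.

* The *original search*, that of Ng et al., takes jumps from $\hat J$ and kinks from $\hat K$.
* The *revised search* takes jumps from $\hat J$, and kinks from the multiples of $\lfloor\sqrt T\rfloor$ within $2\tilde h$ of $\tilde K$. It also requires $n_j\ge T/L$ for all $j$.

The last requirement is a weaker form of the spacing constraint of Davis and Yau (2013), and involves no unknown constant.

## 3 Asymptotic Properties

We use the following parts of the assumptions of Ng et al.

**Assumption 3.1.** For $u\in[r_{k-1},r_k]$, we have $\sigma_k(u)>0$, and $1-\sum_i\phi_{ki}(u)z^i\ne0$ for $|z|\le1$. Each change-point is either a jump with $f_k(r_k,\cdot)\ne f_{k+1}(r_k,\cdot)$, or a kink with $\partial_uf_k(r_k,\cdot)\ne\partial_uf_{k+1}(r_k,\cdot)$.

**Assumption 3.2.** Both radii are $o(T)$, and $h\ge T^\delta$ and $\tilde h\ge T^{2/3+\delta}$ for some $\delta\in(0,1/3)$.

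Throughout, $T$ is large, and $C,c$ are positive non-random constants that may change from line to line. The first result describes the scan. For kinks it concerns the set $\tilde K$, before any deletion.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, with probability tending to one:*

1. *every jump is within $L^C$ of $\hat J$ and farther than $\tilde h/2$ from $\tilde K$;*
2. *every kink is within $\tilde h$ of $\tilde K$;*
3. *points of $\hat J$ are at least $h$ apart, points of $\tilde K$ are at least $2\tilde h$ apart, and all segments in either search have length at least $T^\delta$.*

The next result is the corrected main theorem.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and suppose that either*

*(a) the revised search is used; or*

*(b) the original search is used, there are no true kinks, and $\phi_{kp_k^0}(r_{k-1})\ne0$ whenever $p_k^0>1$.*

*Then, with probability tending to one, $\hat M$ has exactly $m_0$ change-points $\hat\tau_1<\dots<\hat\tau_{m_0}$, all its labels and orders are correct, and*
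$$|\hat\tau_k-\tau_k|\le L^C<h\ \text{ at jumps},\qquad|\hat\tau_k-\tau_k|\le L^C\sqrt T<2\tilde h\ \text{ at kinks}.$$

Theorem 4.2 of Ng et al. claims the correct number and orders, with errors below $h$ and $2\tilde h$, for the original search and without the restrictions in (b). Parts 1 and 2 below show that neither restriction can simply be dropped. Part 3 shows that the original search also fails to identify kinks at the recommended radii $h=1.76T^{0.58}$ and $\tilde h=0.55T^{2/3+0.07}$. All three examples satisfy the assumptions of that paper.

**Theorem 3.3.** *Write $u=t/T$ and $x=u-1/2$, and use the original search. Each conclusion below holds with probability tending to one.*

1. *Let $X_t=\frac12X_{t-1}+(1+x+x_+-3x_+^2)\varepsilon_t$, with $h\sim T^{0.9}$ and $\tilde h\sim T^{0.7}$. Then no point of $\hat J\cup\hat K$ is within $2\tilde h$ of the kink.*
2. *Let $X_t=\frac12u^6X_{t-7}+(1+u-u^2/4)\varepsilon_t$, with $P=7$, $Q=6$ and $h=\tilde h\sim T^{0.9}$. Then $\hat M$ has a spurious change-point or wrong orders.*
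3. *Let $X_t=(1+|x|)\varepsilon_t$, and let Assumption 3.2 hold with $h=o(T^{2/3})$ and $\tilde h\le T^{0.9}$. Then $\hat M$ has the wrong number of change-points or the wrong label.*

## 4 Conclusion

The printed consistency theorem is false, but its conclusion holds under its own assumptions once the search set is revised. For series without kinks, it holds for the original estimator under the condition in Theorem 3.2(b). We do not decide whether, with kinks and the recommended radii, the original search is consistent when labels are ignored. Nor do we treat the limit distributions and confidence intervals of the third step of Ng et al.

## 5 Supplementary Material

### 5.1 Two Lemmas

Put $\|v\|_I^2=\sum_{t\in I}|v_t|^2$, omitting the subscript when $I=(0,T]$. A polynomial $\theta$ is identified with the sequence $\theta(t/T)$.

If $v$ is a polynomial in $t$ of degree at most $Q$, and $I=(a,a+n]$ with $n>Q$, then
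$$\text{the coefficients of }y\mapsto v(a+ny)\text{ are bounded by }Cn^{-1/2}\|v\|_I.\tag{5.1}$$
Indeed, the normalised Gram matrices of the monomials on $\{1/n,\dots,1\}$ are positive definite and have a positive definite limit. Hence the maximum and the total variation of $(v_t)_{t\in I}$ are at most $Cn^{-1/2}\|v\|_I$. For $n\le Q$ this last bound is trivial.

Let $\gamma_a$ be the stationary autocovariance function for the parameter $g_a^0$. Let $\Omega$ be the event that $\max_{1\le t\le T}|\varepsilon_t|\le L$ and
$$\Big|\sum_{a\in I}(X_aX_{a-s}-\mathbb EX_aX_{a-s})\Big|\le L^2|I|^{1/2}\quad\text{for all }0\le s\le T\text{ and all intervals }I\subset[-P,T].$$

**Lemma 5.1.** *We have $\mathbb P(\Omega)\to1$, $cI_P\le\mathrm{Cov}(Z_t)\le CI_P$, and*
$$\sum_{a,b=1}^T|\mathrm{Cov}(X_a,X_b)-\gamma_a(a-b)|\le L^C.$$

*Proof.* The true companion matrices lie in a compact set of matrices with spectral radius below one. By Cauchy's formula, there is an $N$ for which all their $N$-th powers have norm at most $1/4$. A product of $N$ consecutive companion matrices therefore has norm at most $1/2$, unless it straddles a change-point. As $m_0$ is fixed, $X_t=\sum_{j\ge0}\psi_{t,j}\varepsilon_{t-j}$ with $|\psi_{t,j}|\le C\rho^j$ for some $\rho<1$. Thus $|\mathrm{Cov}(X_a,X_b)|\le C\rho^{|a-b|}$, and $\gamma_a$ decays likewise.

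Suppose $a$ is farther than $2L^2$ from every change-point, and $|b-a|,j\le L^2$. Telescoping the matrix product shows that $\psi_{b,j}$ is within $CL^4/T$ of its stationary counterpart for $g_a^0$. Larger lags contribute $O(\rho^{L^2/2})$, and there are only $O(L^2)$ other values of $a$. This proves the displayed bound.

Given the innovations before time $t-P$, the vector $(\varepsilon_{t-1},\dots,\varepsilon_{t-P})$ is an affine function of $Z_t$ with a bounded matrix. Hence $\mathrm{Cov}(Z_t)\ge cI_P$.

Finally, Isserlis' formula gives, for non-random $y_a$ and uniformly in $s$,
$$\mathrm{Var}\Big(\sum_ay_aX_aX_{a-s}\Big)\le C\sum_ay_a^2.\tag{5.2}$$
A centred Gaussian quadratic form $V$ with variance at most one satisfies $\mathbb Ee^{|V|/4}\le3$, as is seen by diagonalising it. So each of the $O(T^3)$ inequalities defining $\Omega$ fails with probability at most $3e^{-cL^2}$. $\square$

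Define
$$\Lambda(M,g)={\sum_t}'\ell_t(g_t)-\sum_{t=1}^T\ell_t(g_t^0),\qquad\Lambda(M)=\max_g\Lambda(M,g),$$
so that $\hat M$ minimises $\mathrm{pen}-\Lambda$. A superscript $B$ indicates that the times in a set $B$ are left out of both sums.

**Lemma 5.2.** *On $\Omega$, every curve $g$ of every model $M$ satisfies*
$$\Lambda(M,g)\le C(m+1)L^4-c\|g-g^0\|^2.\tag{5.3}$$
*If $M$ is non-random and $B$ is a non-random union of at most $m_0$ intervals, then*
$$\mathbb E\big[1_\Omega\,e^{\Lambda^B(M)}\big]\le L^{C(m+1)}.\tag{5.4}$$

*Proof.* Let $I$ be an interval inside one true segment, and let $\theta,\vartheta$ be admissible on $I$. Put $\Lambda_I(\theta)=\sum_{t\in I}\{\ell_t(\theta(t/T))-\ell_t(g_t^0)\}$.

With $Y_t=(X_t,Z_t')'$, write $\ell_t(g)=-\log(\sqrt{2\pi}\sigma)-Y_t'W(g)Y_t$. The matrix function $W$ is smooth on a compact convex set containing all admissible values, and
$$W(\theta)-W(\vartheta)=\Big(\int_0^1DW(\vartheta+y(\theta-\vartheta))\,dy\Big)(\theta-\vartheta).$$
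The first factor has bounded size and variation on $I$. By (5.1), the product has maximum and variation at most $C|I|^{-1/2}\|\theta-\vartheta\|_I$. Summation by parts now shows that, on $\Omega$, the function $\Lambda_I-\mathbb E\Lambda_I$ is $CL^2$-Lipschitz for $\|\cdot\|_I$.

For the mean, we have
$$\mathbb E\{\ell_t(g_t^0)-\ell_t(g)\}=\log\frac\sigma{\sigma_t}+\frac{\sigma_t^2-\sigma^2+(\phi-\phi_t)'\mathrm{Cov}(Z_t)(\phi-\phi_t)}{2\sigma^2}.$$
This is at least $c|g-g_t^0|^2$, and its gradient has norm at most $C|g-g_t^0|$. Therefore, on $\Omega$,
$$\Lambda_I(\theta)\le CL^2\|\theta-g^0\|_I-c\|\theta-g^0\|_I^2,\tag{5.5}$$
$$|\Lambda_I(\theta)-\Lambda_I(\vartheta)|\le C\|\theta-\vartheta\|_I\big(L^2+\|\theta-g^0\|_I+\|\vartheta-g^0\|_I\big).\tag{5.6}$$

The true polynomial gives $\Lambda_I=0$. So by (5.5), the maximum of $\Lambda_I$ is attained where $\|\theta-g^0\|_I\le CL^2$. The admissible part of this ball lies in a space of bounded dimension, and so has a non-random $L^{-2}$-net of at most $L^C$ points. By (5.6), on $\Omega$,
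$$\max_\theta e^{\Lambda_I(\theta)}\le U_I:=C\sum_{\theta\in\text{net}}e^{\Lambda_I(\theta)}.$$
Each summand is a conditional likelihood ratio. Hence $U_I$ has conditional mean at most $L^C$, given the observations before $I$.

An omitted time $t$ contributes the factor $e^{-\ell_t(g^0_t)}$ to $e^\Lambda$. On $\Omega$ this equals $U_t:=\sqrt{2\pi}\sigma_te^{\varepsilon_t^2/2}1_{\{|\varepsilon_t|\le L\}}$, which has conditional mean $2\sigma_tL$.

Cutting $(0,T]\setminus B$ at the true and the fitted change-points produces at most $C(m+1)$ such intervals and omitted times. Multiplying the factors $U$ and conditioning successively gives (5.4). For (5.3), take $B=\emptyset$ and add the bounds (5.5). An omitted time adds at most $L^2$ to $\Lambda$ and at most $C$ to $\|g-g^0\|^2$. $\square$

### 5.2 Proofs of the Consistency Results

**Proof of Theorem 3.1.** Work on $\Omega$. Let $\kappa_w(s)=h^{-1}\sum_{|l|\le w}e^{2\pi ils/h}$. For $a$ in the $k$-th true segment, let
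$$G_w(a)=\frac1h\sum_{|l|\le w}f_k\Big(\frac aT,\frac{2\pi l}h\Big)=\frac1{2\pi}\sum_s\kappa_w(s)\gamma_a(s).$$
Since $|\kappa_w(s)|\le\min\{2,1/(h|\sin(\pi s/h)|)\}$, we have $\sum_{|s|<h}|\kappa_w(s)|\le CL$. Moreover,
$$\sum_{|l|\le w}I_h(t,2\pi l/h)=\frac1{2\pi}\sum_{a,b\in(t-h,t]}\kappa_w(a-b)X_aX_b .$$
By Lemma 5.1, the mean of this sum is $\sum_{a\in(t-h,t]}G_w(a)+O(L^C)$. We bound its centred part lag by lag, using $\Omega$. Moving $t$ to $t'$ changes the range of summation for each lag by two intervals of length at most $|t-t'|$. Thus, for either radius,
$$hD_h(t,w)=\sum_{a=t+1}^{t+h}\{G_w(a)-G_w(a-h)\}+N(t,w),\tag{5.7}$$
where $|N(t,w)|\le L^C\sqrt h$ and $|N(t,w)-N(t',w)|\le L^C\sqrt{|t-t'|}$.

*Part 1.* Near a jump $\tau$, the sequence $G_w(a)$ is $\Delta_w1_{\{a>\tau\}}$ plus a sequence with increments $O(1/T)$. The $\Delta_w$ are Riemann sums, over symmetric intervals, of a non-zero even continuous function. Hence $\Delta:=\max_w|\Delta_w|\ge c$. For $z=|t-\tau|\le2h$, (5.7) gives
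$$hD_h(t,w)=\Delta_w(h-z)_++R(t,w),\tag{5.8}$$
where, uniformly, $R=o(h)$ and $|R(t,w)-R(\tau,w)|\le Czh/T+L^C\sqrt z$.

Let $(t,w)$ maximise $|D_h(t,w)|$ over this range. Then $z=o(h)$ and $|\Delta_w|\ge\Delta/2$. In particular $t\in\hat J$, and both $D_h(t,w)$ and $D_h(\tau,w)$ have the sign of $\Delta_w$. So
$$0\le h|D_h(t,w)|-h|D_h(\tau,w)|\le-cz+L^C\sqrt z,$$
which gives $z\le L^C$.

Next, apply (5.8) with radius $\tilde h$. For $z\le\tilde h$ it gives $\tilde h^2\mathcal D^{(1)}(t)/T=\Delta z+o(\tilde h)$. A point with $z\le\tilde h/2$ therefore has a smaller value than $\tau+\tilde h$, and is not in $\tilde K$.

*Part 2.* Within $5\tilde h$ of a kink $\tau$, the sequence $G_w(a)$ is an affine function plus $\Delta'_w(a-\tau)_+/T+O(\tilde h^2/T^2)$. As before, $\max_w|\Delta_w'|\ge c$. Since $L^CT\tilde h^{-3/2}\to0$, (5.7) gives, uniformly for $|y|\le3$,
$$D^{(1)}(\tau+y\tilde h,w)=\Delta_w'\int_{y-1}^{y+1}(1-|s|)_+\,ds+o(1).$$
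The integral has its unique maximum at $y=0$. The maximiser of $\mathcal D^{(1)}$ over this range is thus $\tau+o(\tilde h)$, and it belongs to $\tilde K$.

*Part 3.* Let $t<t'$. Each $D_h(t',w)$ is a non-constant quadratic in $X_{t'+h}$. This variable has a density given the past and does not enter $\mathcal D(t)$. Hence $\mathcal D$ has no ties almost surely, and the same holds for $\mathcal D^{(1)}$. Two local maximisers closer than the stated distances would be tied. The bound on segment lengths then follows from the definitions of $\hat K$ and of the searches. $\square$

**Proof of Theorem 3.2.** Work on $\Omega$ and on the event of Theorem 3.1.

*Step 1: a competitor.* Let $M^*$ have the true labels and orders. Take its change-point $s_k^*$ to be the nearest point of $\hat J$ if $\tau_k$ is a jump, and the nearest multiple of $\lfloor\sqrt T\rfloor$ if $\tau_k$ is a kink. This model belongs to the search set. If $d_k^0$ are its weights and $d^0=\sum_kd_k^0$, then $\mathrm{pen}(M^*)=d^0L+O(1)$.

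Put $r_k^*=s_k^*/T$ at kinks and $r_k^*=r_k$ otherwise. Compose each $\theta_k$ with the increasing affine map from $[r_{k-1}^*,r_k^*]$ onto $[r_{k-1},r_k]$. This changes the coefficients by $O(T^{-1/2})$ and yields a curve $g^*$ of $M^*$.

Let $B$ be the set of times within $L^C+P$ of a true jump, with $C$ as in Theorem 3.1. Outside $B$, the curve $g^*$ is non-random and within $O(T^{-1/2})$ of $g^0$. Its log-likelihood ratio there has bounded mean and, by (5.2), bounded variance. So $\Lambda^B(M^*,g^*)=O_p(1)$.

Since $|B|\le L^C$ and the $Y_t$ are Gaussian, we also have, uniformly over admissible values $g$,
$$\max_{t\in B}\{|\ell_t(g)|+|\nabla\ell_t(g)|\}\le C\max_{t\in B}(1+|Y_t|^2)=O_p(\log L).\tag{5.9}$$
Comparison with $M^*$ therefore gives, with probability tending to one,
$$\mathrm{pen}(\hat M)-\Lambda(\hat M)\le L^C.\tag{5.10}$$

*Step 2: the fitted curve is close to the truth.* Consider all models with segments of length at least $T^\delta$. By (5.4), Markov's inequality and $d_j\ge2$, the probability that $\Omega$ occurs and one of them has $\Lambda(M)>\frac34\mathrm{pen}(M)$ is at most
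$$\sum_{m\ge0}\Big(L^C\sum_{n\ge T^\delta}n^{-3/2}\Big)^{m+1}\to0.$$
Outside this event, (5.10) gives $\mathrm{pen}(\hat M)\le L^C$ and $\Lambda(\hat M)\ge-L^C$. Thus $\hat M$ has at most $L^C$ segments. By (5.3), its fitted curve satisfies $\|\hat g-g^0\|\le L^C$.

*Step 3: grouping the segments.* Assign each fitted segment $S_j$ to a true segment $k$ with which its overlap is largest. The overlap has length at least $n_j/(m_0+1)$. Applying (5.1) to it shows that the fitted polynomial satisfies
$$|\hat\vartheta_j-\theta_k|\le L^Cn_j^{-1/2}\quad\text{on }[t_{j-1}/T,t_j/T].\tag{5.11}$$
Hence $\|\theta_k-g^0\|_{S_j}\le L^C$.

Near $r_k$, the difference $|\theta_k-\theta_{k+1}|(u)$ is at least $c$ for a jump, and at least $c|u-r_k|$ for a kink. So $S_j$ extends beyond its true segment by at most $L^C$ across a jump, and by at most $L^CT^{2/3}$ across a kink. The fitted segments therefore form $m_0+1$ consecutive non-empty groups. The point $s_k$ separating groups $k$ and $k+1$ satisfies
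$$|s_k-\tau_k|\le L^C\ \text{ at a jump},\qquad|s_k-\tau_k|\le L^CT^{2/3}\ \text{ at a kink}.\tag{5.12}$$

Suppose $s_k$ is labelled a kink, and let $n$ be the length of the shorter adjacent segment. Continuity and (5.11) give $|\theta_k-\theta_{k+1}|(s_k/T)\le L^Cn^{-1/2}$. Then $\tau_k$ must be a kink, and
$$|s_k-\tau_k|\le L^C\sqrt T\quad\text{if }n\ge T/L.\tag{5.13}$$
At a true jump, therefore, $s_k\in\hat J$. The separation of $\hat J$ then forces $s_k=s_k^*$.

Call one longest segment in each group *main*, and the others *extra*. Main segments have length at least $T/L^C$. On any segment of such length, (5.1) shows that the coefficients of $\hat\vartheta_j-\theta_k$ tend to zero. Hence such a segment has $p_j\ge p_k^0$ and $q_j\ge q_k^0$.

*Step 4: the penalty.* Let $\mu$ be the number of extra segments, and $\nu$ the number of true kinks whose $s_k$ is labelled a jump. Let $\chi=1$ if $\mu=\nu=0$ and some order is wrong, and $\chi=0$ otherwise. We claim that
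$$\mathrm{pen}(\hat M)\ge\Big(d^0+\nu+\frac\chi2\Big)L+\frac32\sum_{\text{extra}}\log n_j-C\log L.\tag{5.14}$$
Main segments have $\log n_j\ge L-C\log L$. Each extra segment has a non-negative surplus $(d_j-\frac32)\log n_j$. Consider group $k$.

If $\tau_{k-1}$ is a kink, we are in case (a), and the main segment has $d_j\ge d_k^0$. Suppose also that $s_{k-1}$ is labelled a jump. The first segment of the group then has $d_j\ge d_k^0+1$ if it is main, and $d_j-\frac32\ge1$ if it is extra. Since its length is at least $T/L$, this supplies the term $\nu L$.

If $\tau_{k-1}$ is a jump or $0$, the main segment again has $d_j\ge d_k^0$, unless its $b_j$ is $0$. In that event it falls short by at most $(p_k^0+1)L/2$. But the group then contains extra segments with $b_j=1$ and $p_j\ge p_k^0$, of total length at least $T^{2/3}$:

* In case (a), take the first segment of the group.
* In case (b), take the segments of the group that start before $\tau_{k-1}+\tilde h/2$. They have $b_j=1$, by Theorem 3.1 or, for $k=1$, because $\tilde K\subset[2\tilde h,T]$. In particular they are extra. They have $p_j\ge p_k^0$ by (5.11) at their left endpoints and the condition in (b).

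These segments have $d_j\ge p_k^0+2$ and $\sum\log n_j\ge\log\sum n_j\ge2L/3$. Their surplus is at least $\frac23(p_k^0+\frac12)L\ge\frac12(p_k^0+1)L$, which covers the shortfall.

Finally, if $\mu=\nu=0$ then all labels are correct, and an order that is too large raises a weight by at least $\frac12$. This proves (5.14).

*Step 5: summing over wrong models.* Inside $B$, the models $\hat M$ and $M^*$ have the same change-points, and $|\hat g_t-g_t^*|\le L^CT^{-\delta/2}$ by (5.11). Each model omits at most $m_0P$ times there. By (5.9), the contributions of $B$ to the two log-likelihoods differ by $O_p(\log L)$. So $\mathrm{MDL}(\hat M)\le\mathrm{MDL}(M^*)$ implies
$$\Lambda^B(\hat M)-\mathrm{pen}(\hat M)+d^0L\ge-O_p(\log L).\tag{5.15}$$

Let $\mathcal W$ be the non-random set of all models, with segments of length at least $T^\delta$, that admit a grouping with these properties:

* (5.12) and (5.14) hold, and $\mu+\nu+\chi\ge1$;
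* every $s_k$ labelled a kink is a multiple of $\lfloor\sqrt T\rfloor$ within $L^C\sqrt T$ of $\tau_k$.

Such a model is determined by the points $s_k$, the lengths of its extra segments, and a bounded number of choices per segment. There are at most $L^CT^{2\nu/3}$ possibilities for the $s_k$. Since $m=m_0+\mu$, (5.4) and (5.14) give
$$\mathbb E\Big[1_\Omega\sum_{M\in\mathcal W}e^{\Lambda^B(M)-\mathrm{pen}(M)+d^0L}\Big]\le L^C\Big\{T^{-1/2}+\sum_{\mu+\nu\ge1}(L^CT^{-\delta/2})^\mu\,T^{-\nu/3}\Big\}\le T^{-c}.$$
By Markov's inequality and (5.15), $\mathbb P(\hat M\in\mathcal W)\to0$. Hence $\mu=\nu=\chi=0$ with probability tending to one, so the number, labels and orders are correct. The rates are (5.12) and (5.13). $\square$

### 5.3 Proof of the Counterexamples

**Proof of Theorem 3.3.** Let $v(u)$ be the innovation variance, $\beta=h/T$ and $\tau=\lfloor T/2\rfloor$. In parts 1 and 2 we have $h^{-1/2}\sim\beta^{9/2}$. If the spectral density is $v(u)f_0(\lambda)+O(\beta^6)$ on the range considered, (5.7) gives, on $\Omega$,
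$$D_h(t,w)=c_wH(t/T)+o(\beta^4),\qquad H(u)=\int_{-\beta}^\beta(1-|y|/\beta)\,v'(u+y)\,dy.\tag{5.16}$$
Here $c_w=h^{-1}\sum_{|l|\le w}f_0(2\pi l/h)$, and $c_*=\max_wc_w$ has a positive limit.

*Part 1.* At $u=\frac12$ the derivative $v'$ jumps from $2$ to $4$, and $v''(\frac12+)=-4$. So $H>0$ nearby. With $v''$ the pointwise derivative,
$$H'(\tfrac12+x)=2(1-|x|/\beta)_++\int_{-\beta}^\beta(1-|y|/\beta)\,v''(\tfrac12+x+y)\,dy.$$
This is at least $\frac14$ for $|x|\le3\beta/4$. For $\beta-\beta^2\le x\le3\beta$, it is at most $2\beta-4\beta+O(\beta^2)\le-\beta$.

Let $j$ maximise $\mathcal D$ on $[\tau-h/2,\tau+3h]$. At points with $x\le\beta/2$, the value of $H$ is at least $\beta/16$ below its value at $x=3\beta/4$. At points with $x\ge\beta-\beta^2/2$, it is at least $\beta^3/2$ below its value at $x=\beta-\beta^2$. By (5.16),
$$\tau+h/2<j<\tau+h-T^{0.8}/3.$$
Hence $j\in\hat J$, and every $t$ with $|t-\tau|\le2\tilde h$ satisfies $0<|t-j|<h$. Such a $t$ is excluded from $\hat K$ by definition, and from $\hat J$ by separation.

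*Part 2.* For $u\le9\beta$, (5.16) applies with constant $f_0$ and $v'(u)=2+u-\frac32u^2+\frac14u^3$. Thus $H(u)=\beta(2+u-\frac32u^2)-\frac14\beta^3+O(\beta^4)$. It follows that $\mathcal D(t+h)>\mathcal D(t)$ on $[h,5h]$, so $\hat J$ has no point there.

It also follows that $\mathcal D^{(1)}(t)=2c_*\beta(1-3u)+O(\beta^3)$ on $[2h,5h]$. The maximiser $s$ on this interval is below $3h$, and therefore $s\in\hat K$.

Consider the model with a kink at $s$ and orders $(1,2)$ and $(7,6)$. Its penalty is $4\log s+25L+O(1)=28.6L+O(1)$. It contains the curve with the true $\sigma$ and with $\phi_7(u)=\frac12(u^6-(s/T)^6)_+$ as its only non-zero autoregressive component. This curve has $\|g-g^0\|=O(T^{-0.1})$, so $\Lambda\ge-o(1)$ by (5.6).

The true model has penalty $29L+O(1)$, and $\Lambda\le O_p(\log L)$ by (5.4). It is therefore not the minimiser.

*Part 3.* We first show that $\hat J$ has a point within $O_p(h)$ of $\tau$. Fix $N$, and replace $\sigma$ by $1$ within $(3N+2)h$ of $\tau$. The Kullback–Leibler divergence is $O(h^3/T^2)\to0$, so probabilities change by $o(1)$, by Pinsker's inequality.

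After this replacement, the maxima of $\mathcal D$ over the blocks $\tau+3ih+(0,h]$, $0\le i\le N$, are independent, identically distributed and untied. With probability $1-2/(N+1)$, the largest is neither the first nor the last. The maximiser of $\mathcal D$ over $(\tau,\tau+(3N+1)h]$ then lies in $\hat J$.

Since $N$ is arbitrary, with probability tending to one $\hat J$ has a point within $T^{2/3}$ of $\tau$. A jump at that point, fitted with the two true polynomials, has $\Lambda\ge-CL^2$ by (5.6). So (5.10) holds, and Steps 2 and 3 above apply. If $\hat M$ has exactly one change-point, labelled a kink, then (5.12) and (5.13) place a point of $\tilde K$ within $L^C\sqrt T$ of $\tau$.

It remains to show that this has vanishing probability. Let $z=\lceil T^{0.51}\rceil$. For $0\le i<N$, let $E_i$ be the event that $\tilde K$ meets $\tau+2iz+(-z,z]$. By separation, these events are almost surely disjoint.

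The event $E_i$ is $E_0$ for the series shifted by $2iz$, and it involves $O(\tilde h)$ independent observations. The shift changes their standard deviations by $O(z/T)$, so the divergence is $O(\tilde hz^2/T^2)\to0$. Hence $\mathbb P(E_i)=\mathbb P(E_0)+o(1)$, and $\limsup\mathbb P(E_0)\le1/N$ for every $N$. $\square$
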